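# The Pólya urn of the Ornstein-Uhlenbeck Dirichlet process and the cost of evaluating it

Claude

*Autonomous unpublished manuscript*

## Abstract

The samplers introduced with the Ornstein-Uhlenbeck Dirichlet process keep the jumps of the random measure in their state. This paper determines the cost of integrating them out. For all fixed rational mass and decay parameters, evaluating the resulting Pólya urn to a requested number of digits is #P-hard. For $n$ observations in $K$ clusters it can be done in time $\min\{2^K,e^{3\sqrt n}\}$, up to a polynomial factor. Under the counting exponential time hypothesis, both exponents are optimal up to constant factors. The lower bound concerns worst-case samples and high precision. On a time window of unit length, the expected cost for samples from the process is polynomial, and a fixed number of digits can be found for any sample in quasi-polynomial time.

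## 1 Introduction

Much of the computation for Dirichlet process mixtures rests on the urn scheme of Blackwell and MacQueen (1973). If $\theta_1,\theta_2,\dots$ are sampled from a Dirichlet process with mass $M$ and centring distribution $H$, then

$$\theta_{n+1}\mid\theta_1,\dots,\theta_n\sim\frac{MH+\sum_{i=1}^n\delta_{\theta_i}}{M+n}.$$

A Gibbs sampler or particle filter can therefore discard the random measure and work with the partition of the sample into tied values.

Suppose now that $\theta_i$ is drawn from a distribution $G_{t_i}$ which changes with time. Griffin (2007, 2011) introduced the Ornstein-Uhlenbeck Dirichlet process (OUDP) as a stationary prior for $\{G_t\}$ with Dirichlet process marginals. Section 4.2 of Griffin (2007) notes that filters based on an urn are unavailable for this prior, and stores a truncated copy of $G_t$ in every particle. The OUDP has only finitely many jumps in a bounded interval, so one might hope that a further calculation would remove them and leave a simple urn.

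Urns are known for some other time-varying models. Zhu *et al* (2005) take an exponentially discounted urn as their definition, and Caron *et al* (2007) use an urn with latent deletions. For Fleming-Viot dynamics, Ascolani *et al* (2021) express the predictive distribution as a mixture of $\prod_j(n_j+1)$ urns, where the $n_j$ are the cluster sizes. Integral formulae for partition probabilities are given by James *et al* (2009) for a normalized random measure and by Lijoi *et al* (2014) for a dependent pair. These results do not say whether a much cheaper formula exists. Hardness results are available for latent Dirichlet allocation (Sontag and Roy 2011, Maennel 2020), where the hard problem can be written into an arbitrary matrix of topic probabilities. I know of no earlier lower bound for the prior partition probabilities of a dependent Dirichlet process. Here there is no likelihood and the two parameters are fixed, so any hardness must come from cluster sizes and observation times.

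This paper shows that the OUDP urn can be used to count perfect matchings, and gives an algorithm whose exponent matches the resulting conditional lower bound up to a constant factor. Section 2 reviews the process and the facts needed from complexity theory. Section 3 states the lower bound and builds the hard samples. Section 4 gives the matching algorithm and a faster one for low precision. Section 5 considers samples generated by the process, and Section 6 lists some open questions. Proofs are in the appendix.

## 2 Background

### 2.1 The OUDP and its partition probabilities

Let $H$ be nonatomic on a space $\mathcal S$, and let $(\tau_h,J_h,\psi_h)$ be the points of a Poisson process on $\mathbb R\times\mathbb R^+\times\mathcal S$ with intensity $M\lambda e^{-J}\,d\tau\,dJ\,H(d\psi)$. The $\mathrm{OUDP}(M,H,\lambda)$ is

$$G_t=\frac{G_t^*}{G_t^*(\mathcal S)},\qquad G_t^*=\sum_{h:\,\tau_h\le t}e^{-\lambda(t-\tau_h)}J_h\,\delta_{\psi_h}.$$

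It is stationary, $G_t\sim\mathrm{DP}(M,H)$ and $G_t^*(\mathcal S)\sim\mathrm{Ga}(M,1)$ (Griffin 2007). Atoms arrive at rate $M\lambda$, and $G_t$ is constant between arrivals.

Take times $t_1\le\dots\le t_n$ and, given the process, draw $\theta_i\sim G_{t_i}$ independently. Let $p(\pi)$ be the probability that the ties form the partition $\pi$. Suppose that $\pi$ has $K$ clusters, of sizes $n_1,\dots,n_K$. Let $f_j$ be the smallest index $i$ for which $t_i$ is the time at which cluster $j$ is first seen. Put $\beta_i=e^{-\lambda t_i}$, $\beta_0=\infty$ and

$$g_1(u)=(\beta_1+u)^{-M},\qquad g_i(u)=\left(\frac{\beta_{i-1}+u}{\beta_i+u}\right)^M\quad(i\ge2),$$

$$d_{i,s}(u)=(\beta_i+u)^{-s}-(\beta_{i-1}+u)^{-s}.$$

The following representation comes from the standard latent variable calculation of James *et al* (2009).

**Lemma 1** *The partition probability is $p(\pi)=\beta_n^M M^K\prod_j(n_j-1)!\;\mathcal I$, where*

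$$\mathcal I=\int_{u_1>\dots>u_n>0}\ \prod_{i=1}^n g_i(u_i)\prod_{j=1}^K\left\{\sum_{i=1}^{f_j}d_{i,n_j}(u_i)\right\}du.\tag{1}$$

The urn probabilities are the ratios $p(\pi')/p(\pi)$, where $\pi'$ adds one observation to $\pi$. Formula (1) sees a cluster only through its size and first appearance. So, unlike the urn of Zhu *et al* (2005), the OUDP urn takes no account of how recently the later members of a cluster were observed.

With probability $e^{-M\lambda(t_n-t_1)}$ no atom arrives while the sample is taken. The static urn then applies, so

$$p(\pi)\ge e^{-M\lambda(t_n-t_1)}M^K/(M)_n,\tag{2}$$

where $(M)_n=M(M+1)\cdots(M+n-1)$.

### 2.2 Counting complexity

Counting the perfect matchings of a bipartite graph is #P-hard (Valiant 1979). In particular, a polynomial-time algorithm for it would imply P = NP.

The counting exponential time hypothesis, #ETH, states that there is an $\varepsilon>0$ such that no deterministic algorithm counts the satisfying assignments of 3-CNF formulae with $k$ variables in time $O(2^{\varepsilon k})$ (Dell *et al* 2014). It is implied by the usual exponential time hypothesis. Curticapean (2018, Theorem 1.1 and the paragraph before it) proves the following. Under #ETH there are $\varepsilon,C>0$ such that no deterministic algorithm counts perfect matchings in time $O(2^{\varepsilon k})$ in bipartite graphs with $k$ vertices on each side and at most $Ck$ edges.

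## 3 The cost of the urn

From now on $M$ and $\lambda$ are fixed positive rationals, and all constants may depend on them.

**Definition 1** *An instance consists of a partition $\pi$ of $n\ge2$ observations, positive integers $Q$ and $b$, and times $0=t_1\le\dots\le t_n=T$ which are multiples of $1/Q$. To evaluate $p(\pi)$ is to return a rational number within $2^{-b}$ of it. The size of the instance is $n+Q+T+b$, and* poly *denotes a quantity bounded by a polynomial in the size.*

Time is measured in bit operations. By (2), an urn probability can be obtained from two partition probabilities evaluated to poly digits. Conversely, $p(\pi)$ is a product of $n-1$ urn probabilities. The bounds below therefore apply to the urn as well.

**Theorem 1** *The following hold even if only instances with $T\le1$ are allowed.*

*(a) Evaluating $p(\pi)$ is #P-hard under polynomial-time Turing reductions.*

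*(b) Under #ETH there is a $c>0$ such that no deterministic algorithm evaluates $p(\pi)$ in time $2^{c\sqrt n}\,\mathrm{poly}$, in time $2^{cK}\,\mathrm{poly}$, or in time $2^{b^c}\,\mathrm{poly}$.*

The difficulty is that the order in which the atoms arrived is hidden. The weight of an order depends on the partial sums of the cluster sizes, and the first appearance of a cluster is a deadline for its arrival. The proof isolates the orders whose partial sums hit prescribed targets.

### 3.1 A scheduling problem

The following is a version, with deadlines, of numerical matching with target sums (Garey and Johnson 1979).

**Definition 2** *A scheduling problem has an even number $m$ of labelled items. Item $j$ has an even weight $w_j\ge2$ and a deadline $\kappa_j\in\{1,\dots,m\}$. There are integer targets $W_1,\dots,W_{m/2}\ge2$ with sum $L=\sum_jw_j$. Every deadline is odd or equal to $m$, at least one equals $m$, and fewer than $W_q$ items have deadline $2q-1$. A schedule places one item in each of the positions $1,\dots,m$, so that no item comes after its deadline and the weights in positions $2q-1$ and $2q$ add up to $W_q$ for every $q$.*

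**Result 1** *Take a bipartite graph with $k$ vertices on each side, $E$ edges and no isolated vertex. One can construct in polynomial time a scheduling problem with $m=2E+4k$ and $L=O(kE)$, together with a positive integer $\gamma$, such that the number of schedules is $\gamma$ times the number of perfect matchings.*

The deadlines allow the same weights to be reused for different vertices. This keeps every weight of order $k$, which is needed to reach the exponent $\sqrt n$.

### 3.2 The hard samples

Take a scheduling problem and put $L_q=W_1+\dots+W_q$, $L_0=0$, $s_j=w_j-1$ and $N=\sum_js_j-\#\{j:\kappa_j<m\}\ge1$. The sample has $n=L+N+1\le2L$ observations, labelled $*,0,1,\dots,n-2$ in time order. Those after $*$ are divided into the batches

$$\mathcal B_{2q}=\{L_q\}\quad(0\le 2q<m),\qquad\mathcal B_{2q-1}=\{L_{q-1}+1,\dots,L_q-1\},\qquad\mathcal B_m=\{L,\dots,L+N-1\}.$$

Item $j$ becomes a cluster of size $s_j$, with one member in batch $\kappa_j$ and the rest in batch $m$. Definition 2 leaves room for this, and batch $m$ is filled exactly. The remaining observations, which include $*$ and $0$, form one background cluster of size $n_0\ge2$. Thus $K=m+1$.

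Only the times are now varied. Observation $*$ is made at time $-\lambda^{-1}\log(1+\eta)$, and batch $l$ at time $l\delta/\lambda$. Write $\mathcal I(\eta,\delta)$ for the integral (1).

**Result 2** *The function $\mathcal I$ extends analytically to a neighbourhood of $\{|\eta|\le1/3,\ |\delta|\le1/(3m)\}$, where it is bounded by $2^{O(n\log n)}$. Let $\Phi(r)$ be its coefficient of $(-\eta)^r\delta^m$, and put $z=M+n_0-2+r$. There is a polynomial $\Psi$ of degree at most $n+(2n+1)(m+1)$ such that*

$$\Psi(z)=\Phi(r)\prod_{h=-n}^n(z+h)^{m+1},\qquad r=0,1,2,\dots,\tag{3}$$

*and*

$$|\Psi(0)|=\frac{(n!)^{2m+2}\,(M)_{n_0-2}}{(M+n_0-1)\,(n_0-2)!\,(N-1)!\,\prod_j(s_j-1)!}\times\#\{\text{schedules}\}.\tag{4}$$

Theorem 1 then follows by polynomial interpolation, a standard device in counting complexity. The early observation $*$ allows $z$ to take arbitrarily many values while $M$ and the sample size stay fixed.

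## 4 Computational methods

### 4.1 Evaluation to any precision

Let $a_s$ be the number of clusters of size $s$, and put $D(\pi)=\prod_s(a_s+1)$. Introduce an indeterminate $X_s$ for each size that occurs. Let $d_i(v)$ be the vector with entries $d_{i,s}(v)$, and let $\phi_i(X)=\prod_{j:\,f_j=i}X_{n_j}$. Starting from $F_{n+1}=1$, compute

$$F_i(u;X)=\int_0^u g_i(v)\,\phi_i\big(X+d_i(v)\big)\,F_{i+1}\big(v;X+d_i(v)\big)\,dv,\qquad i=n,\dots,1.\tag{5}$$

Then $\mathcal I=F_1(\infty;0)$. Each $F_i$ is a polynomial in $X$ with at most $D(\pi)$ coefficients, and each coefficient is a function of one real variable.

**Theorem 2** *There is a deterministic algorithm which evaluates $p(\pi)$ in time $D(\pi)\,\mathrm{poly}$. Moreover, $D(\pi)\le\min\{2^K,e^{3\sqrt n}\}$.*

Under #ETH, Theorems 1 and 2 show that the worst-case cost is $2^{\Theta(\sqrt n)}$ in terms of the sample size and $2^{\Theta(K)}$ in terms of the number of clusters, apart from polynomial factors.

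### 4.2 Evaluation to a few digits

The contribution of a cluster to (1) is a smooth function of its size. If only a few digits are wanted, it can be interpolated from a short list of representative sizes, which reduces the number of indeterminates in (5). Interpolation over geometric ranges is used in a similar way in the fast Laplace transform of Rokhlin (1988).

**Theorem 3** *For instances with $T\le1$, a deterministic algorithm finds $p(\pi)$ with relative error at most $2^{-b}$ in time*

$$\exp\left\{O\big((b+\log(nQ))\log^2n\big)\right\}.$$

This is quasi-polynomial when the error is an inverse power of $nQ$. Theorem 1(a) therefore cannot hold at that precision unless every problem in #P has a quasi-polynomial algorithm.

## 5 Example: samples from the process

The hard samples contain many clusters of many different sizes. Samples from the OUDP itself are usually much cheaper. Two designs of interest are dense sampling in a fixed window, and one observation per day, as in the volatility model of Griffin (2007).

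**Corollary 1** *Let $\pi$ be the partition generated by the OUDP.*

*(a) For any observation times, $\mathrm E[D(\pi)]=O(n^Me^{M\lambda T})$. For bounded $T$, the algorithm of Theorem 2 therefore takes polynomial expected time.*

*(b) If $t_i=i-1$, then $D(\pi)\le\exp\{O(\log^2n)\}$ with probability $1-O(1/n)$.*

## 6 Discussion

The random measure can be integrated out of the OUDP. However, unless P = NP, no algebraic simplification will give an urn that can always be evaluated in polynomial time, as the Blackwell-MacQueen urn can. This limits exact marginalisation only. It says nothing about the mixing of samplers which retain the jumps, and the algorithms of Section 4 have been analysed but not implemented.

Several questions remain. Theorem 3 leaves open whether there is a polynomial-time approximation scheme. The hard samples use batches of simultaneous observations, and I do not know whether hardness persists with one observation per day and fixed $\lambda$. Finally, the proof of Result 2 uses the power functions that come from gamma marginals. Other normalized Ornstein-Uhlenbeck processes would need a further argument.

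## A Proofs

### A.1 Proof of Lemma 1

Give a jump the coordinates $\beta=e^{-\lambda\tau}$ and $x=Je^{\lambda\tau}$. These form a Poisson process on $(0,\infty)^2$ with intensity $Me^{-\beta x}\,d\beta\,dx$. Observation $i$ picks a jump with probability $x\,\mathbf I(\beta\ge\beta_i)/Z_i$, where $Z_i$ is the sum of $x$ over the jumps with $\beta\ge\beta_i$. Distinct jumps have distinct locations, so

$$p(\pi)=\mathrm E\left[\prod_{i=1}^nZ_i^{-1}\sum\prod_{j=1}^Kx_{(j)}^{n_j}\,\mathbf I(\beta_{(j)}\ge\beta_{f_j})\right],$$

where the sum is over ordered $K$-tuples of distinct jumps.

Write $Z_i^{-1}=\int_0^\infty e^{-v_iZ_i}dv_i$ and change variables to $u_i=v_i+\dots+v_n$. Then $\sum_iv_iZ_i$ is the sum of $xU(\beta)$ over all jumps, where $U=u_i$ on $[\beta_i,\beta_{i-1})$ and $U=0$ below $\beta_n$. For fixed $u$, the multivariate Mecke formula (Last and Penrose 2017, Chapter 4) expresses the expectation as the product of the Laplace functional

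$$\exp\left\{-M\int_{\beta_n}^\infty\left(\frac1\beta-\frac1{\beta+U(\beta)}\right)d\beta\right\}=\beta_n^M\prod_ig_i(u_i)$$

and one factor for each cluster. For a cluster with $n_j=s$ and $f_j=f$, this factor is

$$M\,s!\int_{\beta_f}^\infty(\beta+U(\beta))^{-s-1}d\beta=M(s-1)!\sum_{i\le f}d_{i,s}(u_i).\tag{6}$$

Integrating over $u$ gives the result. $\square$

The following identity, obtained by integrating over $y_1,y_2,\dots$ in turn, is used twice below:

$$\int_{y_1>\dots>y_n>1}y_1^{-c}\prod_{i=1}^ny_i^{-1}\,dy=c^{-n},\qquad c>0.\tag{7}$$

### A.2 Proof of Result 1

Call the vertices on one side rows $i=1,\dots,k$, and those on the other side columns $c=1,\dots,k$. Put $\Omega=10k$. The items are as follows.

| Type | Number of items | Weight |
|---|---|---|
| 1 | one for each edge $ic$ | $\Omega+2c$ |
| 2 | one for each edge $ic$ | $2\Omega-2c$ |
| 4 | one for each column $c$ | $4\Omega-2c$ |
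| 8 | one for each column $c$ | $8\Omega+2c$ |
| 16 | $2k$ | $16\Omega$ |

The targets come in $k$ consecutive stages. Stage $i$ has the targets $5\Omega$ and $10\Omega$, then $\deg(i)-1$ copies of $3\Omega$, and finally $32\Omega$. The deadline of each edge item of row $i$ is the first position of the final pair of stage $i$. All other items have deadline $m$. There are $2E+4k$ items and $E+2k$ targets, and both the weights and the targets add up to $L=(3E+44k)\Omega$. At most $2k<32\Omega$ items share an odd deadline, so Definition 2 is satisfied.

A sum of two weights differs from $\Omega$ times the sum of the two types by at most $4k<\Omega$. A sum of two powers of two determines both terms. Hence the targets $5\Omega$, $10\Omega$ and $3\Omega$ are met exactly by the pairs of types $\{1,4\}$, $\{2,8\}$ and $\{1,2\}$ whose two items have the same $c$. The target $32\Omega$ is met exactly by two items of type 16.

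In any schedule, stage $i$ therefore holds $\deg(i)$ items of type 1 and $\deg(i)$ of type 2. By the deadlines and induction on $i$, these are the edge items of row $i$. The pairs with target $3\Omega$ use both items of every edge at $i$ except one, say the edge to column $c(i)$. The two items of that edge are paired with the items of column $c(i)$. Each column item is used once, so $i\mapsto c(i)$ is a perfect matching.

Conversely, every perfect matching gives schedules of this form. The remaining choices are the order of the $3\Omega$ pairs within each stage, the order within each of the $E+k$ pairs of unequal types, and the placing of the items of type 16. So $\gamma=2^{E+k}(2k)!\prod_i(\deg(i)-1)!$. $\square$

### A.3 Proof of Result 2

Put $y_i=1+u_i$, so that the domain is $y_*>y_0>\dots>y_{n-2}>1$. Let $Y_l$ be the variable of the first observation in batch $l$, and put $\epsilon_l=1-e^{-l\delta}$. The other observations in a batch have $g_i=1$ and $d_{i,s}=0$. The integrand of (1) is therefore

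$$(y_*+\eta)^{-M-n_0}\left(\frac{y_0+\eta}{y_0}\right)^M\ \prod_{l=1}^m\left(\frac{Y_l-\epsilon_{l-1}}{Y_l-\epsilon_l}\right)^M\ \prod_{j=1}^m(V_j+A_j),$$

where

$$V_j=(y_*+\eta)^{-s_j}+y_0^{-s_j}-(y_0+\eta)^{-s_j},\qquad A_j=\sum_{l=1}^{\kappa_j}\left\{(Y_l-\epsilon_l)^{-s_j}-(Y_l-\epsilon_{l-1})^{-s_j}\right\}.$$

Expand the last product according to the set $\mathcal V$ of items which take the term $V_j$. These are the atoms that have arrived by time $0$.

*Analyticity.* On a neighbourhood of the stated set, $|\eta|\le1/2$ and $|\epsilon_l|\le1/2$. Each ratio raised to the power $M$ is then analytic and bounded by $3^M$, and

$$|V_j|+|A_j|\le(2m+3)\,2^{s_j}\,Y_{\kappa_j}^{-s_j}.$$

We have $Y_{\kappa_j}\ge y_i$ for every member $i$ of cluster $j$, and $y_*\ge y_i$ for every $i$. So the sum over $\mathcal V$ of the absolute values of the terms is at most $2^{O(n\log n)}y_*^{-M}\prod_iy_i^{-1}$, with the product taken over all $n$ observations. By (7), $\mathcal I$ is analytic with the stated bound. Taylor coefficients may also be taken under the integral, separately for each $\mathcal V$.

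*The coefficient in $\eta$.* Put $e_0=\sum_{j\in\mathcal V}s_j$ and $\omega=y_0/(y_0+\eta)$. For real $\eta$, integrate the factors that involve $\eta$ over $y_*>y_0$, substituting $y_*+\eta=(y_0+\eta)x$. The result is

$$y_0^{1-M-n_0-e_0}\ \omega^{n_0-1}\int_1^\infty x^{-M-n_0}\prod_{j\in\mathcal V}\left\{1-\omega^{s_j}(1-x^{-s_j})\right\}dx.$$

Apart from the power of $y_0$, this is a linear combination of $\omega,\omega^2,\dots,\omega^{n-1}$ with constant coefficients. For $h\ge1$,

$$\omega^h=\sum_{r\ge0}\binom{r+h-1}{h-1}\left(\frac{-\eta}{y_0}\right)^r.$$

The coefficient of $(-\eta)^r$ is therefore $P_{\mathcal V}(r)\,y_0^{-z-1-e_0}$, where $P_{\mathcal V}$ is a polynomial of degree less than $n$. In particular,

$$P_\emptyset(r)=\frac{(r+1)(r+2)\cdots(r+n_0-2)}{(n_0-2)!\,(M+n_0-1)}.\tag{8}$$

*The coefficient in $\delta$.* Expand the remaining factors in powers of $\epsilon_l/Y_l$ and $\epsilon_{l-1}/Y_l$. Their coefficient of $\delta^m$ is a finite sum $\sum_ec_{\mathcal V,e}\prod_{l=1}^mY_l^{-e_l}$, in which the $c_{\mathcal V,e}$ do not depend on $r$. For a term of this sum, put $S_l=e_0+\dots+e_l$. The expansion has two properties.

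- Every item with $\kappa_j\le l$ contributes at least $s_j$ to $S_l$.
- Every power of some $1/Y_l$ beyond the $s_j$ supplied by the items costs at least one power of $\delta$. Hence $S_l\le\sum_js_j+m=L$.

For $i\in\mathcal B_l$, each of the observations $*,0,\dots,i$ lies in the background cluster or in a cluster with $\kappa_j\le l$. The first property gives $i+2\le n_0+S_l$, so $z+S_l-i\ge M>0$ when $r\ge0$. We can therefore integrate each term over $y_0,y_1,\dots$ in turn, which gives

$$\Phi(r)=\sum_{\mathcal V,e}c_{\mathcal V,e}\,P_{\mathcal V}(r)\prod_{l=0}^m\ \prod_{i\in\mathcal B_l}\frac1{z+S_l-i}.\tag{9}$$

By the second property, the denominators from any one batch are distinct members of $\{z+h:|h|\le n\}$. Multiplying (9) by the product in (3) thus gives a polynomial $\Psi$ with the stated bound on its degree.

*The value at zero.* A term of (9) contributes to $\Psi(0)$ only if each of the $m+1$ batches supplies a denominator $z$, that is, only if

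$$S_l\in\mathcal B_l,\qquad l=0,\dots,m.\tag{10}$$

The condition for $l=0$ forces $\mathcal V=\emptyset$. Each of the $m$ factors $A_j$ vanishes at $\delta=0$, so in this case the coefficient of $\delta^m$ is

$$\prod_{j=1}^m\ \sum_{l=1}^{\kappa_j}s_jY_l^{-w_j}.$$

Its terms correspond to maps from items to positions which respect the deadlines, and $S_l$ is the total weight sent to positions $1,\dots,l$. Condition (10) makes $S_l$ strictly increasing, so every position receives an item and the map is a bijection. It also gives $S_{2q}=L_q$ for $2q<m$, and $S_m=L$ holds automatically. The map is therefore a schedule. Conversely, every schedule satisfies (10).

Consider a schedule with items $j$ and $j'$ in positions $2q-1$ and $2q$. At $z=0$ the nonzero denominators of batch $2q-1$ have product $(-1)^{s_{j'}}s_j!\,s_{j'}!=-s_j!\,s_{j'}!$, because $s_{j'}$ is odd. Those of batch $m$ have product $(-1)^{N-1}(N-1)!$, and the other batches have none. All schedules thus make the same contribution to $\Psi(0)$. Its absolute value is

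$$(n!)^{2m+2}\ |P_\emptyset(2-M-n_0)|\ \frac{\prod_js_j}{(N-1)!\prod_js_j!}.$$

At $r=2-M-n_0$ the numerator of (8) is $\pm(M)_{n_0-2}$, which proves (4). $\square$

### A.4 Proof of Theorem 1

**Lemma 2** *Let $f$ be analytic on a neighbourhood of the disc $|x-x_0|\le\rho$ and bounded by $B$ on the disc. Let $f_\nu$ be its interpolating polynomial at $\nu+1$ distinct points of $[x_0,x_0+\rho/8]$. Then $|f-f_\nu|\le B2^{-\nu}$ for $|x-x_0|\le\rho/8$, and the $r$-th Taylor coefficients of $f$ and $f_\nu$ at $x_0$ differ by at most $B2^{-\nu}(8/\rho)^r$.*

To see this, let $\xi_0,\dots,\xi_\nu$ be the nodes. Hermite's formula gives

$$|f(x)-f_\nu(x)|\le\rho\max_{|\zeta-x_0|=\rho}\left|\frac{f(\zeta)}{\zeta-x}\prod_{h=0}^\nu\frac{x-\xi_h}{\zeta-\xi_h}\right|\le\frac87B\left(\frac27\right)^{\nu+1}.$$

The second claim follows from Cauchy's estimate.

Now take a bipartite graph with $k\ge2$ vertices on each side. If it has an isolated vertex, it has no perfect matching. Otherwise form the scheduling problem of Result 1 and the sample of Section 3.2, for which $n=O(kE)$ and $K=2E+4k+1$. In this proof "polynomial" means polynomial in $k$.

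The constant in (4) is an explicit nonzero rational of polynomial length. The number of perfect matchings can therefore be found by rounding, once $\Psi(0)$ is known to polynomially many digits. By (3) and Lagrange's formula, $\Psi(0)$ is a linear combination of the numbers $\Phi(r)$, $0\le r\le n+(2n+1)(m+1)$, with explicit rational coefficients of polynomial length. It is enough to find these $\Phi(r)$ to polynomially many digits.

Let $\mathcal I_m(\eta)$ be the coefficient of $\delta^m$ in $\mathcal I(\eta,\delta)$. It is analytic and bounded by $2^{O(n\log n)}(3m)^m$ for $|\eta|\le1/3$. Apply Lemma 2 to it, with a polynomial $\nu$ large enough for the required accuracy and with the nodes

$$\eta=e^{\lambda h/Q_1}-1,\qquad h=1,\dots,\nu+1.$$

The integer $Q_1=O(\nu)$ is chosen so that all nodes are at most $1/24$ and $(\nu+1)/Q_1\le1/2$. The nodes are at least $\lambda/Q_1$ apart, so the coefficients of the Lagrange basis polynomials are at most $(2Q_1/\lambda)^\nu$ in absolute value. They can be computed to polynomially many digits in polynomial time. Hence it is enough to know $\mathcal I_m$ at each node to polynomially many digits.

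For each of these $\eta$, apply Lemma 2 in the same way to $\mathcal I(\eta,\cdot)$, with a sufficiently large polynomial $\nu'$ and the nodes $\delta=\lambda h'/Q_2$, $h'=1,\dots,\nu'+1$. The integer $Q_2=O(m\nu')$ is chosen so that all nodes are at most $1/(24m)$ and $m(\nu'+1)/Q_2\le1/2$.

It is therefore enough to know $\mathcal I$, or equivalently $p(\pi)$, to polynomially many digits at polynomially many pairs $(\eta,\delta)$. The corresponding times are $-h/Q_1$ and $lh'/Q_2$ for $0\le l\le m$. By stationarity they can be shifted to start at zero. This gives instances with $Q=Q_1Q_2$ and $T\le1$, and part (a) follows from Valiant's theorem.

If $E\le Ck$, these instances have $\sqrt n\le C'k$, $K\le C'k$ and $b\le k^{C'}$ for a constant $C'$. For small enough $c$, any of the three running times in (b) would count perfect matchings in time $2^{\varepsilon k/2}k^{O(1)}$. Under #ETH this contradicts the result of Curticapean quoted in Section 2.2. $\square$

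### A.5 Proof of Theorem 2

Backward induction in (5) shows that

$$F_i(u;X)=\int_{u>u_i>\dots>u_n>0}\ \prod_{h\ge i}g_h(u_h)\prod_{j:\,f_j\ge i}\left\{X_{n_j}+\sum_{h=i}^{f_j}d_{h,n_j}(u_h)\right\}du_i\cdots du_n.$$

So $F_1(\infty;0)=\mathcal I$, and every polynomial in the recursion has degree at most $a_s$ in $X_s$. The prefactor in Lemma 1 is at most $2^{\mathrm{poly}}$, so it is enough to find $\mathcal I$ to poly digits.

*Truncation.* Since $U\ge u_f$ on $[\beta_f,\infty)$, (6) gives $\sum_{i\le f}d_{i,s}(u_i)\le(\beta_f+u_f)^{-s}$. Every member $i$ of cluster $j$ has $\beta_{f_j}+u_{f_j}\ge\beta_i+u_i\ge\beta_n(1+u_i)$. Also $g_i\le(\beta_{i-1}/\beta_i)^M$ for $i\ge2$. The integrand of (1) is therefore at most

$$\beta_n^{-M-n}(1+u_1)^{-M}\prod_i(1+u_i)^{-1}.$$

By (7), the region $u_1>R$ contributes at most $\beta_n^{-M-n}R^{-M/2}(2/M)^n$. This is below the required error for some power of two $R=2^{\mathrm{poly}}$.

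*Approximation.* Let $R_0$ be a power of two with $\beta_n/4\le R_0\le\beta_n$. Divide $[0,R]$ into the poly intervals $[0,R_0],[R_0,2R_0],[2R_0,4R_0],\dots$. About the midpoint of each interval, take the disc whose radius is the length of that interval. On this disc $\mathrm{Re}(\beta_i+u)\ge\beta_n/2$ and $|u|\le2R$, so every $g_i$ and $d_{i,s}$ with $s\le n$ is analytic and bounded by $2^{\mathrm{poly}}$. Its Taylor polynomial of degree $\nu$, which is obtained from binomial series, has error $2^{\mathrm{poly}-\nu}$ on the interval.

These functions can thus be replaced, to poly digits, by piecewise polynomials of degree poly with dyadic rational coefficients of length poly. The integrand is a product of at most $2n$ sums of at most $n$ such functions, and the truncated domain has volume at most $R^n$. An error in the functions is therefore magnified by at most $2^{\mathrm{poly}}$ in the integral.

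*Arithmetic.* Run (5) exactly with these piecewise polynomials, and return $F_1(R;0)$. Making the substitution one indeterminate at a time takes $D(\pi)\,\mathrm{poly}$ operations on univariate polynomials. Their degrees remain poly. Each of the $n$ steps multiplies a common denominator by a power of two of length poly and by the least common multiple of the integers up to the new degree. It multiplies a bound on the coefficients by at most $2^{\mathrm{poly}}$. All numbers therefore have length poly, which proves the time bound.

Finally, $D(\pi)\le2^K$ because $a_s+1\le2^{a_s}$. For $x>0$ we have $(a_s+1)e^{-xsa_s}\le(1-e^{-xs})^{-1}$, and $\sum_ssa_s=n$. Hence

$$\log D(\pi)\le xn-\sum_{s\ge1}\log(1-e^{-xs})\le xn-\frac1x\int_0^\infty\log(1-e^{-y})\,dy\le xn+\frac2x.$$

Taking $x=n^{-1/2}$ completes the proof. $\square$

### A.6 Proof of Theorem 3

Fix $u$ and a cluster with $f=f_j>1$. Put $y=\beta_f+u_f$ and

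$$\chi(s)=\int_{\beta_f}^1\left(\frac y{\beta+U(\beta)}\right)^{s+1}d\beta.$$

This function is entire, and $|\chi(s)|\le1$ when $\mathrm{Re}\,s\ge0$. For positive integers $s$,

$$\sum_{i=2}^fd_{i,s}(u_i)=s\,y^{-s-1}\chi(s).$$

By the definition of $f$ we have $t_f-t_{f-1}\ge1/Q$. Since $T\le1$, it follows that $\beta_{f-1}-\beta_f\ge\lambda e^{-\lambda}/Q$ and $y\ge e^{-\lambda}$. Restrict the integral to $\beta-\beta_f\le\lambda e^{-\lambda}/(nQ)$. There $U=u_f$, and for $1\le s\le n$ the integrand is at least $(1+\lambda/n)^{-n-1}\ge e^{-2\lambda}$. So

$$\chi(s)\ge\lambda e^{-3\lambda}/(nQ),\qquad1\le s\le n.\tag{11}$$

Cover $\{1,\dots,n\}$ by $O(\log n)$ ranges $[S,9S/8]$. From each range keep $\nu+1$ of these integers, or all of them if there are fewer. This gives a set $\mathcal A$ of $O(\nu\log n)$ sizes. Lemma 2, with $x_0=\rho=S$, provides rational Lagrange weights $\gamma_{s\alpha}$, which do not depend on $u$ and satisfy $|\gamma_{s\alpha}|\le n^n$, such that

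$$\Big|\chi(s)-\sum_{\alpha\in\mathcal A}\gamma_{s\alpha}\chi(\alpha)\Big|\le2^{-\nu},\qquad s=1,\dots,n.$$

A size in $\mathcal A$ simply represents itself. In (1), replace the factor of each cluster, of size $s$ say, by

$$(1+u_1)^{-s}+\sum_{\alpha\in\mathcal A}\gamma_{s\alpha}\frac s\alpha(\beta_f+u_f)^{\alpha-s}\sum_{i=2}^fd_{i,\alpha}(u_i).$$

This is exact when $f=1$. By (11), for some $\nu=O(b+\log(nQ))$ its relative error is at most $2^{-b}/(8n)$, uniformly in $u$. The original integrand is positive, so the integral changes by a relative amount of at most $2^{-b-2}$.

The new integral is computed by recursion (5), with the indeterminates $X_0$ and $X_\alpha$, $\alpha\in\mathcal A$, and the multipliers

$$\phi_i(v;X)=\prod_{j:\,f_j=i}\left\{X_0^{n_j}+\sum_{\alpha\in\mathcal A}\gamma_{n_j\alpha}\frac{n_j}\alpha(\beta_i+v)^{\alpha-n_j}X_\alpha\right\}.$$

At a step $i\ge2$, each $X_\alpha$ is shifted by $d_{i,\alpha}(v)$ and $X_0$ is unchanged. At step $1$, only $X_0$ is shifted, by $(1+v)^{-1}$. The degree in each indeterminate is at most $n$, so there are at most $(n+1)^{|\mathcal A|+1}=\exp\{O(\nu\log^2n)\}$ coefficients.

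The new integrand lies between zero and twice the old one, and the new functions of $v$ are analytic and bounded by $2^{\mathrm{poly}}$ on the discs of A.5. The numerical scheme of A.5 therefore applies. By (2), poly digits of absolute accuracy give the required relative accuracy. The total time is $\exp\{O(\nu\log^2n)\}\,\mathrm{poly}$, which is the stated bound. $\square$

### A.7 Proof of Corollary 1

(a) For $t\ge0$, the restriction of $G_t$ to the atoms present at time $0$ is a multiple of $G_0$. The sample can therefore be generated by drawing $n$ values from $G_0$ and replacing some of them by atoms which arrive in $(0,T]$. Hence $K\le K'+K''$, where $K'$ is the number of distinct values among the $n$ draws and $K''$ is the number of arrivals. These variables are independent. The static urn gives $\mathrm E[2^{K'}]=(2M)_n/(M)_n=O(n^M)$. The variable $K''$ is Poisson with mean $M\lambda T$, so $\mathrm E[2^{K''}]=e^{M\lambda T}$. The claim follows from $D(\pi)\le2^K$.

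(b) Each $G_t^*(\mathcal S)$ has a $\mathrm{Ga}(M,1)$ distribution. With probability $1-O(1/n)$, it lies in $[n^{-2/M},n^2]$ for all $t=0,\dots,n-1$. Put $h=\lceil(4+2/M)\lambda^{-1}\log n\rceil$. On this event, for $h\le t\le n-1$, the atoms which arrived by time $t-h$ have mass

$$e^{-\lambda h}\,G^*_{t-h}(\mathcal S)/G_t^*(\mathcal S)\le n^{-2}$$

under $G_t$. So with probability $1-O(1/n)$ no observation is tied to one made $h$ or more days earlier. Every cluster then has at most $h$ members, and $D(\pi)\le(n+1)^h$. $\square$
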